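# The Limits of Selective Learning under Concave Production

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer who learns selectively observes the average output of each input level and never tests a combination of inputs. I study how much output this can lose when the production function is continuous, concave and nonnegative on a box, and averages are uniform and exact. With two inputs, combining the best-on-average levels yields at least the mean output and at least half of the maximum. Neither bound can be improved. With three inputs the same rule can yield nothing. If one of $d$ inputs is set by its averages and the rest are then optimized, the worst-case share of the maximum is exactly $1-(d-1)d^{-d/(d-1)}$. A more cautious use of the averages secures $3/5$ with two inputs. With 52 or more inputs, no use of the averages guarantees more than one half, which the midpoint already guarantees without learning.

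## 1 Introduction

A farmer can often find out which fertilizer dose does best on average, and separately which pesticide dose does best on average. Learning how the two doses perform together takes a further trial. If she skips it, she may adopt two good recommendations that work badly in combination.

Ghosh models this choice with a decision maker (DM) who pays to observe either the output of a combination (a cell) or the marginal productivity of one input level (an average). Observing only averages is called selective learning. Corollary 1 of that paper gives qualitative conditions under which it is optimal. Section 8.2 illustrates the resulting loss with two examples, in which the best-on-average levels yield zero and half of the maximum.

The question of this paper is how far such examples can be pushed when the technology has diminishing returns. I assume that output is nonnegative and jointly concave in the inputs, and I place no other restriction on their interaction.

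With two inputs, the best-on-average combination always yields half of the maximum, and it is never worse than a uniformly random combination (Theorem 1). Both bounds are sharp. On concave $n\times n$ matrices the worst-case share tends to one half as $n$ grows (Proposition 1).

This protection ends at three inputs. Suppose the DM sets some inputs by their averages and optimizes the others. With $d$ inputs in all, setting one in this way guarantees a share of order $(\ln d)/d$, which I find exactly. Setting two guarantees a share of order $1/d$. Setting three guarantees nothing (Theorem 2).

A Bayesian DM need not choose the best-on-average levels, so I also consider arbitrary uses of the averages. With two inputs a simple rule secures $3/5$. With 52 inputs I construct two concave technologies that have identical averages and on which no choice secures more than one half of both maxima (Theorem 3).

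Section 2 sets up the model and Section 3 treats two inputs. Section 4 contains the extensions and Section 5 treats arbitrary rules. Sections 6 to 8 cover policy, related work and open questions. Proofs are collected in the appendix.

## 2 Model

### 2.1 Primitives

There are $d\ge2$ inputs, each with levels in an interval that I normalize to $[0,1]$. A **technology** is a continuous concave function $\pi:[0,1]^d\to[0,\infty)$ that is not identically zero. Write $M=\max\pi$, write $\int\pi$ for mean output, and let $x^\circ=(\frac12,\dots,\frac12)$ be the midpoint.

### 2.2 Information

Let $X$ be uniform on the cube. The **average** of level $t$ of input $i$ is
$$m_i(t)=E[\pi(X)\mid X_i=t].$$
Each $m_i$ is continuous and concave. A **cell** is a value $\pi(x)$.

**Definition 1.** A combination $x^*$ is *best on average* if $x_i^*$ maximizes $m_i$ for every $i$.

**Definition 2.** The *guarantee* from setting $k$ of the $d$ inputs by their averages is
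$$\rho(k,d)=\inf_{\pi,\,x^*}\ \frac{\max\{\pi(x):x_i=x_i^*\text{ for all }i\le k\}}{M}.$$

Ties do not affect this infimum. Adding $\varepsilon(d-\|x-x^*\|^2)$ to $\pi$ makes $x^*$ the only best-on-average combination.

## 3 Selective Learning with Two Inputs

### 3.1 Setting One Input by Averages

The first step holds for every $d$. Let
$$r_d=d^{-1/(d-1)},\qquad \kappa_d=1-\frac{d-1}{d}\,r_d ,$$
so that $r_2=1/2$ and $\kappa_2=3/4$.

**Lemma 1.** *Let $p$ maximize a technology $\pi$, and let $x_i^*$ maximize $m_i$. Set input $i$ to $x_i^*$ and every other input $j$ to $(1-r_d)p_j+r_d/2$. This combination yields at least $\kappa_dM$.*

If the chosen level contained no good cell, a small move toward $p$ would raise output in many cells. Nonnegativity limits what the move can lose in the remaining cells, so the average would rise.

### 3.2 Corner Choices

With two inputs, the best row and the best column therefore each contain a good cell. The DM chooses their crossing, and output may dip there. The next lemma bounds the dip when the crossing is a corner.

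**Lemma 2.** *Let $\pi$ be a technology on $[0,1]^2$ with finite right derivatives $\Phi=m_2'(0)$ and $\Psi=m_1'(0)$.*

1. *$\int\pi\le\pi(0,0)+\frac12(\Phi+\Psi)$.*
2. *If $\Phi\le0$ and $\Psi\le0$, then $M\le2\pi(0,0)+\Phi+\Psi$.*

A narrow dip hardly changes the averages, but it is steep. By concavity it contributes at least twice its depth to the sum of their slopes. A deep dip would therefore make the DM move at least one input away from the corner.

### 3.3 Full Model

**Theorem 1.** *For every two-input technology and every best-on-average combination,*
$$\pi(x^*)\ge\int\pi\qquad\text{and}\qquad\pi(x^*)\ge\frac M2 .$$
*A single sequence of technologies approaches equality in both. In particular $\rho(2,2)=1/2$.*

The proof cuts the square into rectangles at $x^*$ and uses Lemma 2. In the extremal technologies the inputs are perfect substitutes. A small total dose is very productive and any more is harmful. Each input then looks unnecessary on average, and the DM drops both.

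### 3.4 Discussion of Assumptions

Uniform averaging and exact observation follow Ghosh's baseline model. I add concavity, and I allow a continuum of output and input levels. Some restriction on the technology is necessary, since in Table 3 of that paper the best row and column cross at a zero.

Nonnegativity only fixes the origin of the output scale. For any continuous concave function on the square, Theorem 1 gives $\pi(x^*)\ge\frac12(\max\pi+\min\pi)$. All shares refer to gross output. Learning costs enter in Corollary 1.

## 4 Extensions

### 4.1 Finitely Many Levels

Call a nonzero $n\times n$ matrix *concave* if it lists the values of a technology on the grid $\{0,\frac1{n-1},\dots,1\}^2$. Averages are now taken over the $n$ entries of a row or column. Let $\rho_n$ be the infimum, over concave matrices, of the entry at the crossing of a best row and a best column divided by the largest entry.

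**Proposition 1.** *For $n\ge2$, $\rho_n\le\frac{n-2}{2n-3}$. Moreover $\rho_n\to\frac12$ as $n\to\infty$.*

Table 1 shows the example for $n=4$. The limit needs its own argument because the dip can occupy a single cell at every $n$.

| | $p_1$ | $p_2$ | $p_3$ | $p_4$ | average |
|---|---|---|---|---|---|
| $s_1$ | **2** | 5 | 4 | 3 | 3.5 |
| $s_2$ | 5 | 4 | 3 | 2 | 3.5 |
| $s_3$ | 4 | 3 | 2 | 1 | 2.5 |
| $s_4$ | 3 | 2 | 1 | 0 | 1.5 |

*Table 1: A symmetric concave matrix whose first row and column are best on average. Raising the corner slightly breaks the tie.*

### 4.2 More than Two Inputs

**Theorem 2.** *For every $d\ge2$:*

1. *$\rho(1,d)=\kappa_d=1-(d-1)d^{-d/(d-1)}$.*
2. *$\frac1{d+1}\le\rho(2,d)\le\frac2{d+1}$.*
3. *$\rho(k,d)=0$ for $3\le k\le d$.*

Here $\kappa_3\approx0.615$ and $\kappa_d\sim(\ln d)/d$. The contrast between parts 2 and 3 comes from scaling. A corner dip of fixed depth and width $\varepsilon$ in $k$ inputs has slope of order $1/\varepsilon$. It covers a share of order $\varepsilon^{k-1}$ of the cells in an average. Its effect on the slope of that average is thus of order $\varepsilon^{k-2}$, which vanishes with $\varepsilon$ once $k\ge3$.

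## 5 Arbitrary Uses of the Averages

A **selective rule** maps the functions $m_1,\dots,m_d$ to a possibly random combination. It *secures* a share $\sigma$ if its expected output is at least $\sigma M$ for every technology.

The midpoint secures $1/2$ with no information. Indeed, for a maximizer $p$,
$$\pi(x^\circ)\ge\tfrac12\pi(p)+\tfrac12\pi(2x^\circ-p)\ge M/2 .$$
The next result asks whether averages can improve on this.

**Theorem 3.**

1. *For $d=2$, the rule $\frac25x^*+\frac35x^\circ$ secures $3/5$.*
2. *For $d\ge52$ there are technologies $\pi$ and $\tilde\pi$, each with maximum 1, that have identical averages and satisfy $\pi+\tilde\pi\le1$ everywhere. Hence no selective rule secures more than $1/2$.*

In part 2, I subtract a convex penalty from a linear technology. The penalty vanishes at the optimum and makes the averages of the relevant inputs exactly symmetric. Reflecting those inputs then moves the optimum without changing any average.

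**Corollary 1.** *Suppose the DM has a prior on finitely many technologies with values in $[0,1]$. Averages are free, each cell costs $c_l$, and she maximizes expected output net of cost. Selective learning is optimal under every such prior if $c_l\ge1/2$, and for $d=2$ if $c_l\ge2/5$. If $d\ge52$ and $c_l<1/2$, it is strictly suboptimal under some two-state prior.*

## 6 Policy Implication

These results bear on extension programs that report the best-on-average dose of each input. Under the assumptions above, such advice on one of two inputs gives up at most a quarter of potential output, provided the farmer adjusts the other input optimally. Advice on both gives up at most half, and does no worse than a random choice.

With three inputs, three accurate recommendations can combine to give zero output. Diminishing returns alone therefore do not justify issuing them without testing the recommended combination.

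## 7 Literature

The distinction between cells and averages, and the definition of selective learning used here, come from Ghosh. That paper builds on selective attention in Schwartzstein (2014) and Hanna, Mullainathan and Schwartzstein (2014). It studies when the DM chooses to learn selectively, whereas I bound the loss over a class of technologies.

In experimental design, choosing $x^*$ is the analysis of marginal means popularized by Taguchi (1986). Wu, Mao and Ma (1990) show that interactions can make it perform poorly. Mak and Wu (2019, Proposition 1) prove that it is exact if each best-on-average level is best at every setting of the other inputs. Kim et al. (2025) use marginal means for functions that are nearly additive after a transformation. My bounds need neither condition. I know of no earlier sharp guarantee for this method over concave functions.

In convex geometry, Makai and Martini (1996) and Fradelizi (1997) compare a section through the centroid of a convex body with the largest parallel section. Stephen and Yaskin (2018) extend this comparison. For chords of a body in $\mathbb R^{d+1}$ the ratio is at least $2/(d+2)$. The input coordinates of the centroid of the region under $\pi$ can be computed from the averages, so that inequality gives a selective rule securing $2/(d+2)$. Theorem 3 improves this share for two inputs. Theorem 1 concerns a different chord, the intersection of two largest sections.

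The first bound in Theorem 1 resembles the Hermite–Hadamard inequality, with $x^*$ in place of the midpoint. The tools of the proofs, supporting planes and integration by parts along rays, are standard.

## 8 Conclusion

For concave technologies with two inputs, the best-on-average combination loses at most half of potential output, and this is sharp. With three inputs it can lose everything. With 52 or more, averages add nothing to the worst-case guarantee of the midpoint.

I have not determined the exact values of $\rho_n$ in general or of $\rho(2,d)$ for $d\ge3$. The best share that a selective rule can secure for $2\le d\le51$ also remains open. I have not tried to minimize the number 52.

## A Appendix: proofs

### A.1 A tangent inequality

Let $\pi$ be continuous and concave on $K\times[0,B]$, where $K$ is a box. Put
$$u(x)=\pi(x,0),\qquad \phi(x)=\lim_{y\downarrow0}\frac{\pi(x,y)-u(x)}{y}.$$
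At every interior point $x$ where $u$ is differentiable, hence almost everywhere,
$$\pi(q,y)\le u(x)+\nabla u(x)\cdot(q-x)+y\,\phi(x)\qquad(q\in K,\ 0<y\le B).\tag{1}$$
To see this, apply concavity to
$$(x,\varepsilon y)=\varepsilon(q,y)+(1-\varepsilon)\big(x-\tfrac{\varepsilon}{1-\varepsilon}(q-x),\,0\big),$$
subtract $u(x)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. I call $(q,y)$ the *target*.

The difference quotients increase as $y\downarrow0$. So $\phi$ is bounded below, and $\int_K\phi$ is the right derivative at 0 of $\int_K\pi(x,y)\,dx$. If level 0 is best on average, then $\phi$ is integrable and $\int_K\phi\le0$.

With two inputs, I write $v(y)=\pi(0,y)$ and let $\psi(y)$ be the right derivative of $\pi(\cdot,y)$ at 0. The same statements hold for $v$ and $\psi$. A continuous concave function on a compact interval is absolutely continuous, which justifies the substitutions and integrations by parts below.

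### A.2 Proof of Lemma 1

In the setting of A.1, suppose that $\pi\ge0$, that $\phi$ is integrable, and that $K$ has dimension $D=d-1$ and center $c_K$. I show that for $q\in K$ and $0<y\le B$,
$$\frac{y}{|K|}\int_K\phi\ \ge\ \kappa_d\,\pi(q,y)-u\big((1-r_d)q+r_dc_K\big).\tag{2}$$

Write a uniform point of $K$ as $q+R(\Theta-q)$, where $\Theta$ is the point at which its ray from $q$ leaves $K$. Then $R$ is independent of $\Theta$ and has density $Dr^{D-1}$ on $[0,1]$. Let $g(r)=u(q+r(\Theta-q))$ and
$$T(r)=\frac{(d\,r^D-1)_+}{D\,r^{D-1}} .$$
The function $T$ is zero up to $r_d$ and then increases to $T(1)=1$. Since $r_d^D=1/d$,
$$E\,T(R)=\int_{r_d}^1(d\,r^D-1)\,\mathrm dr=1-\kappa_d .$$

Apply (1) with target $(q+T(R)(\Theta-q),\,y)$. By concavity and nonnegativity, output at this target is at least $(1-T(R))\pi(q,y)$. Taking expectations gives
$$\kappa_d\,\pi(q,y)\le E\big[g(R)+(T(R)-R)g'(R)\big]+\frac y{|K|}\int_K\phi .$$
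The function $(d\,r^D-1)_+-Dr^D$ vanishes at 0 and 1. Integration by parts therefore turns the expectation into
$$d\,E\big[g(R)\mathbf 1_{R\le r_d}\big]=E[g(R)\mid R\le r_d].$$
This is the mean of $u$ over $q+r_d(K-q)$. By Jensen's inequality it is at most the value of $u$ at the center of that box. This proves (2).

Now take any $p$ with $p_i\ne x_i^*$, and let $y$ measure distance from $x_i^*$ toward $p_i$. The left side of (2) is nonpositive, so the combination in the lemma yields at least $\kappa_d\pi(p)$. By continuity this also holds when $p_i=x_i^*$. ∎

### A.3 Roofs

Let $\pi$ be a technology on $[0,1]^2$, and put $\alpha=\pi(0,0)$. Assume that $\Phi=\int_0^1\phi$ and $\Psi=\int_0^1\psi$ are finite.

A *roof* of height $z$ is an affine function $\ell(x,y)=z-\xi x-\eta y$ that lies weakly above $\pi$ on the two sides through the origin and touches $\pi$ on each. Let $(\bar x,0)$ and $(0,\bar y)$ be the contact points nearest the origin. Each $z>\alpha$ is the height of exactly one roof, with slopes
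$$\xi(z)=\min_{0<x\le1}\frac{z-u(x)}x,\qquad \eta(z)=\min_{0<y\le1}\frac{z-v(y)}y .$$

**Observation 1.** *The integrals $I=\int_0^{\bar x}(\phi+\eta)$ and $J=\int_0^{\bar y}(\psi+\xi)$ are nonnegative, and $IJ\ge(z-\alpha)^2$.*

This is trivial if $z=\alpha$. Otherwise the gap $g(x)=z-\xi x-u(x)$ is convex and decreases strictly from $z-\alpha$ to 0 on $[0,\bar x]$. Let $X(t)$ be its inverse, and define $Y(t)$ in the same way on the other side. Inequality (1) at $x=X(t)$ with target $(0,Y(t))$ reads
$$\phi(x)+\eta\ge-g'(x)\,X(t)/Y(t).$$
Substituting $t=g(x)$ gives $I\ge\int_0^{z-\alpha}X/Y\,dt$. By symmetry $J\ge\int_0^{z-\alpha}Y/X\,dt$. The Cauchy–Schwarz inequality gives the claim.

**Observation 2.** *Almost everywhere, $\phi\ge\xi-z$ on $(\bar x,1)$ and $\psi\ge\eta-z$ on $(\bar y,1)$.*

For $x>\bar x$ we have $u(x)\le z-\xi x$ and $u'(x)\le-\xi$. Inequality (1) with target $(1,1)$ then gives $0\le z-\xi+\phi(x)$. The other side is symmetric.

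**Observation 3.** *There is a roof with $\xi+\eta=z$. It satisfies*
$$\Phi+\eta\ge0,\qquad\Psi+\xi\ge0,\qquad(\Phi+\eta)(\Psi+\xi)\ge(z-\alpha)^2.\tag{3}$$

On $(\alpha,\infty)$ the functions $\xi(z)$ and $\eta(z)$ are increasing and concave, hence continuous. For $z\ge M$ both are at least $z-M$, so $\xi(z)+\eta(z)-z\to\infty$. If this expression has a zero, we have the required roof.

Otherwise it is positive throughout. Letting $z\downarrow\alpha$ gives a roof of height $\alpha$ with $\xi+\eta\ge\alpha$, and we lower $\xi$ until equality holds.

For the resulting roof, Observation 2 gives $\Phi+\eta\ge I$ and $\Psi+\xi\ge J$. Observation 1 then gives (3).

**Observation 4.** *If two roofs have heights $z<z'$, then $(\xi'-\xi)\bar x'\ge z'-z$ and $\bar x\le\bar x'$. The same holds on the other side.*

Comparing the roofs at their contact points gives $(\xi'-\xi)\bar x\le z'-z\le(\xi'-\xi)\bar x'$.

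### A.4 Proof of Lemma 2

**Part 1.** Apply (1) at $(t,0)$ with target $(0,t)$, and at $(0,t)$ with target $(t,0)$. Adding the two inequalities gives $\phi(t)+\psi(t)\ge u'(t)+v'(t)$ almost everywhere.

Below the diagonal use $\pi(x,y)\le u(x)+y\phi(x)$, and above it use the symmetric bound. Then
$$\begin{aligned}\int\pi&\le\int_0^1\Big[t(u+v)+\frac{t^2}2(\phi+\psi)\Big]dt\\&=\alpha+\int_0^1\Big[\frac{1-t^2}2(u'+v')+\frac{t^2}2(\phi+\psi)\Big]dt\ \le\ \alpha+\frac{\Phi+\Psi}2 .\end{aligned}$$

**Part 2.** Normalize $M=1$. Let $(z^*,\xi^*,\eta^*)$ be the roof of Observation 3. Since $\Phi,\Psi\le0$, (3) gives $\xi^*,\eta^*\ge0$. By the AM–GM inequality it also gives $\Phi+\Psi\ge z^*-2\alpha$. This proves the claim if $z^*\ge1$.

Assume $z^*<1$. Then $u,v\le z^*<1$, so a maximizer $p$ has $p_1,p_2>0$. By symmetry assume $U:=\max u\ge\max v$, and put $\gamma=1-U>0$.

*Step 1: two more roofs.* There is a roof $U-\eta_0y$ with $\eta_0\ge0$. If $U>\alpha$ it is the roof of height $U$, and if $U=\alpha$ we take $\eta_0=0$. Let $x_0,y_0$ be its contact coordinates. Let $1-\xi_1x-\eta_1y$ be the roof of height 1, with contact coordinates $x_1,y_1$.

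Put $L=1-\eta_0$ and $\zeta=\eta_1-\eta_0$. Observation 4 gives
$$x_0\le x_1,\qquad y_0\le y_1,\qquad x_1\xi_1\ge\gamma,\qquad y_1\zeta\ge\gamma.\tag{4}$$
Applied to the heights $z^*$ and 1, it gives $\xi_1+\eta_1\ge z^*+2(1-z^*)\ge1$.

Since $\Psi\le0$, level 0 of the first input is best on average. Lemma 1 gives $v(y)\ge3/4$ at $y=p_2/2+1/4$, so $3/4\le U-\eta_0/4$. The last two bounds say that
$$\xi_1+\zeta\ge L\ge4\gamma.\tag{5}$$

*Step 2: between the contact points.* For almost every $x\in(x_0,x_1)$ we have $-\xi_1\le u'(x)\le0$ and $u(x)\le1-\xi_1x$. Inequality (1) with target $p$ gives
$$1\le u(x)-xu'(x)+p_1u'(x)+p_2\phi(x)\le1+p_2\phi(x).$$
So $\phi\ge0$ there. On $(y_0,y_1)$ we have $-\eta_1\le v'\le-\eta_0\le0$, and the same argument gives $\psi\ge0$.

*Step 3: adding up.* Use Observation 1 for the first roof, Step 2 between the contact points, and Observation 2 for the second roof. Since $x_0\le x_1$,
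$$\begin{aligned}\Phi+\Psi&\ge2(U-\alpha)-\eta_0x_0-(1-x_1)(1-\xi_1)-(1-y_1)(1-\eta_1)\\&\ge2(1-\gamma-\alpha)-\eta_0-Q,\end{aligned}$$
where $Q=(1-x_1)(L-\xi_1)+(1-y_1)(L-\zeta)$.

Let $s=\min(\xi_1,L)$, $t=\min(\zeta,L)$ and $S=s+t$. By (5), $S\ge L\ge4\gamma$. If $\xi_1\le L$, then (4) bounds the first term of $Q$ by $(1-\gamma/s)(L-s)$. If $\xi_1>L$, that term is nonpositive and the same bound holds. The second term is treated alike. Using $1/s+1/t\ge4/S$,
$$Q\le2L+2\gamma-S-\frac{4\gamma L}S=L-2\gamma-\frac{(S-L)(S-4\gamma)}S\le L-2\gamma .$$
Since $\eta_0+L=1$, it follows that $\Phi+\Psi\ge1-2\alpha$. ∎

### A.5 Proof of Theorem 1

Put $\alpha=\pi(x^*)$.

**The mean.** The horizontal and vertical lines through $x^*$ cut the square into at most four rectangles. Consider one of them, $C$, with width $A$ and height $B$. Let $\phi$ and $\psi$ be the inward derivatives along its horizontal and vertical sides through $x^*$. They are integrable by A.1. After rescaling, Lemma 2(1) reads
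$$\int_C(\pi-\alpha)\le\frac{B^2}2\int\phi+\frac{A^2}2\int\psi .$$
The rectangles on one side of the horizontal line share the same $B$, and their sides make up that whole line. Their $\phi$ terms therefore sum to a nonpositive number by A.1. The same holds for the $\psi$ terms. Summing over the rectangles gives $\int\pi\le\alpha$.

**The maximum.** Let $\pi(p)=M=1$, and suppose that $\alpha<1/2$.

*Step 1: coordinates.* A nonnegative concave function on an interval has mean at least half its maximum. Together with Jensen's inequality, this gives
$$\pi(\tfrac12,x_2^*)\ge m_2(x_2^*)\ge m_2(p_2)\ge\tfrac12>\alpha .$$
So $x_1^*\ne1/2$, and likewise $x_2^*\ne1/2$. Reflect the axes so that both are below $1/2$. Then shift and rescale so that $x^*$ is the origin and the domain is $[-a,1]\times[-b,1]$, with $0\le a,b<1$.

The function $u$ exceeds $u(0)=\alpha$ at a positive point, so $u\le\alpha$ on $[-a,0]$. Likewise $v\le\alpha$ on $[-b,0]$. By Lemma 1 there are points $\hat x,\hat y$ with $u(\hat x),v(\hat y)\ge3/4$, and they must be positive.

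*Step 2: the positive quadrant.* Let $\Phi=\int_0^1\phi$ and $\Psi=\int_0^1\psi$. If $a>0$, apply (2) with $K=[-a,0]$ and the point $(0,\hat y)$ to get
$$\hat y\int_{-a}^0\phi\ge a\big(\tfrac9{16}-\alpha\big)\ge0 .$$
This is trivial if $a=0$. Since $\int_{-a}^1\phi\le0$, we have $\Phi\le-\int_{-a}^0\phi\le0$. Likewise $\Psi\le0$. Lemma 2(2) now gives $\pi\le2\alpha<1$ on $[0,1]^2$, so $p$ has a negative coordinate.

The other coordinate of $p$ is positive. Otherwise the origin would lie between $p$ and a point of the segment from $(\hat x,0)$ to $(0,\hat y)$, which would force $\alpha\ge3/4$. By symmetry we may take $p=(-s,t)$ with $0<s\le a$ and $0<t\le1$.

*Step 3: the adjacent quadrant.* Apply (2) on $[-a,0]$ with the point $p$:
$$\delta:=-\Phi\ge\frac{a(3/4-\alpha)}t\ge\frac s{4t}.$$
Take the roof $\ell$ of Observation 3 on $[0,1]^2$, and put $\beta=\eta-\delta$. By (3) and $\Psi\le0$, both $\xi$ and $\beta$ are nonnegative, and
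$$z-\alpha\le\sqrt{\xi\beta}\le z/2 .$$
In particular $\xi\le z\le2\alpha<1$.

The point $q=(p+s(1,1))/(1+s)$ lies on $\{0\}\times[0,1]$. Since $\ell(1,1)=0$,
$$\frac{\ell(p)}{1+s}=\ell(q)\ge\pi(q)\ge\frac1{1+s}.$$
Thus $1\le z+s\xi-t\eta$. Using $z=\xi+\eta$ and then the AM–GM inequality twice,
$$\begin{aligned}2\alpha-1&\ge2z-2\sqrt{\xi\beta}-(z+s\xi-t\eta)\\&=\xi-2\sqrt{\xi\beta}+(1+t)(\beta+\delta)-s\xi\\&\ge\frac{t\,\xi}{1+t}+\frac{(1+t)s}{4t}-s\xi\ \ge\ \sqrt{s\xi}-s\xi\ \ge\ 0 .\end{aligned}$$
This contradicts $\alpha<1/2$.

**Sharpness.** If $\pi(x,y)=g(x+y)$, then $m_i'(0)=g(1)-g(0)$. Take
$$g(t)=\min\{\tfrac12+Nt,\ 1-\tfrac t2\},\qquad N>0.$$
Then $g(0)=g(1)=1/2$, so the origin is best on average and yields $1/2$. As $N\to\infty$, $M\to1$ and $\int\pi\to1/2$. ∎

### A.6 Proof of Proposition 1

**The example.** For $0\le i,j<n$, let entry $(i,j)$ be $g(i+j)$, where $g(0)=n-2$ and $g(k)=2n-2-k$ for $k\ge1$. The linear interpolation of $g$ is concave and nonnegative. The sum of row $j+1$ minus the sum of row $j$ is $g(j+n)-g(j)\le0$. So row 0 and column 0 are best, and the share at their crossing is $(n-2)/(2n-3)$.

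**The limit.** I use two facts from Rockafellar (1970, Theorems 10.9 and 10.3). A uniformly bounded sequence of concave functions on an open convex set has a locally uniformly convergent subsequence. A bounded concave function on the open square extends continuously to the closed square.

Take concave matrices of sizes $n\to\infty$ with largest entry 1. Let their chosen entries be $\alpha_n$, located at $(a_n,b_n)$, and suppose $\alpha_n\to\alpha$. It suffices to show that $\alpha\ge1/2$.

Extend each matrix to its least concave majorant $\pi_n$, which agrees with the matrix on the grid and takes values in $[0,1]$. Along a subsequence, $(a_n,b_n)\to(a,b)$ and $\pi_n\to\pi$ locally uniformly in the open square. Extend $\pi$ continuously to the closed square.

If $w_n\to w$, the inequality $\pi_n((1-\varepsilon)w_n+\varepsilon x^\circ)\ge(1-\varepsilon)\pi_n(w_n)$ gives $\limsup\pi_n(w_n)\le\pi(w)$. Hence $\max\pi=1$.

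Along a further subsequence, $\pi_n(\cdot,b_n)$ converges locally uniformly on $(0,1)$ to some $\tilde u\le\pi(\cdot,b)$. Row averages are bounded Riemann sums and the chosen rows are best. So $\int\tilde u\ge m_2(y)$ for every interior $y$, and by continuity for every $y$. It follows that $b$ maximizes $m_2$ and that $\tilde u=\pi(\cdot,b)$ on $(0,1)$. The same holds for the columns.

*Case 1: $(a,b)$ is not a corner.* Convergence along the chosen row or column gives $\alpha=\pi(a,b)$. This is at least $1/2$ by Theorem 1.

*Case 2: $(a,b)$ is a corner,* say the origin. Index the entries $P(i,j)$ so that the chosen one is $P(0,0)$. Only $o(n)$ row and column indices are negative. Put
$$\Delta_i=P(i,1)-P(i,0),\qquad \Delta_i'=P(1,i)-P(0,i).$$
The chosen row and column are best, so $\sum_i\Delta_i\le0$ and $\sum_i\Delta'_i\le0$.

For $i\ge0$, concavity along an antidiagonal gives
$$P(i,1)+P(1,i)\ge P(i+1,0)+P(0,i+1).$$
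Fix small $\varepsilon,\delta>0$, and put $h=\lfloor\varepsilon n\rfloor$ and $l=\lfloor\delta n\rfloor$. Telescoping gives
$$\sum_{0\le i<h}(\Delta_i+\Delta_i')\ge P(h,0)+P(0,h)-2\alpha_n .$$
For all other $i$ use $\Delta_i\ge(P(i,l)-P(i,0))/l$, and the symmetric bound for $\Delta'_i$. In these bounds the negative indices contribute $o(1)$. Letting $n\to\infty$,
$$2\alpha\ge\pi(\varepsilon,0)+\pi(0,\varepsilon)+\frac1\delta\int_\varepsilon^1\big[\pi(t,\delta)-\pi(t,0)+\pi(\delta,t)-\pi(0,t)\big]dt .$$
Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. This gives $2\alpha\ge2\pi(0,0)+\Phi+\Psi$, which is at least 1 by Lemma 2(2). ∎

### A.7 Proof of Theorem 2

**Part 1.** Lemma 1 gives $\rho(1,d)\ge\kappa_d$. For the reverse inequality, put $\beta=r_d/d=(1-\kappa_d)/(d-1)$ and
$$\pi(x)=\min\Big\{\kappa_d+(1-\kappa_d)x_1,\ \ 1-\max_{j\ge2}x_j+\beta(1-x_1)\Big\}.$$
At $x_1=0$ the first term is the smaller exactly when $\max_{j\ge2}x_j<r_d$. This event has probability $1/d$, so
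$$m_1'(0)=\frac{1-\kappa_d}d-\beta\,\frac{d-1}d=0 .$$
Thus level 0 is best on average. Output at that level is at most $\kappa_d$, while $\pi(1,0,\dots,0)=1$.

**Part 2.** Averaging $\pi$ over inputs $3,\dots,d$ gives a two-input technology with the same $m_1$ and $m_2$. By Theorem 1, its value at $(x_1^*,x_2^*)$ is at least $\int\pi$. Some choice of the other inputs does at least as well. The region under $\pi$ contains a cone of height $M$ over the cube, so $\int\pi\ge M/(d+1)$. This proves the lower bound.

For $d=2$ the upper bound follows from Theorem 1. For $d\ge3$ let $\Lambda=\min(x_3,\dots,x_d)$, whose mean is $\beta=1/(d-1)$. Take
$$\pi(x)=\min\{2\beta+N(x_1+x_2),\ \ \Lambda+\beta(2-x_1-x_2)\}.$$
Given $\Lambda$, this is a function $g(x_1+x_2)$ with $g(0)=2\beta$ and $g(1)\le\Lambda+\beta$. So $m_1'(0)=m_2'(0)\le0$, and level 0 is best on average for both inputs. Output is then $2\beta$, while $M\to1+2\beta$ as $N\to\infty$. The share tends to $2/(d+1)$.

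**Part 3.** Let $\pi=\min\{5t,\,3-t\}$ with $t=x_1+x_2+x_3$. Its maximum is $5/2$, attained at $t=1/2$. Since $P(X_2+X_3<1/2)=1/8$, we have $m_i'(0)=\frac58-\frac78<0$ for $i\le3$. All three inputs are set to 0, and output is 0. ∎

### A.8 Proof of Theorem 3

**Part 1.** Let $p$ be a maximizer. By Lemma 1, the points
$$q=(x_1^*,\ p_2/2+1/4),\qquad q'=(p_1/2+1/4,\ x_2^*)$$
each yield at least $3M/4$. Also
$$\tfrac25x^*+\tfrac35x^\circ=\tfrac25q+\tfrac25q'+\tfrac15(2x^\circ-p).$$
By concavity and nonnegativity, output at this point is at least $\frac45\cdot\frac34M=\frac35M$.

**Part 2.** It suffices to treat $d=52$, since we can add inputs that do not affect output. Write the inputs as $x\in[0,1]^{39}$ and $w\in[0,1]^{13}$, and put $\Lambda=\min_jw_j$. Under uniform inputs, $39\Lambda$ has density at most $1/3$, and $P(39\Lambda>s)\le e^{-s/3}$ for all real $s$.

*Step 1: an estimate.* Let $\mathcal H$ be the set of measurable functions $h$ on $[0,1]$ with
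$$(7t^2-1)/6\le h(t)\le t^2 .$$
For $h\in\mathcal H$ put
$$G_h(\tau)=P\Big(39\Lambda\le\tau+\sum_{j=2}^{39}h(X_j)\Big).$$
This function is $\frac13$-Lipschitz in $\tau$ and nondecreasing in $h$.

Hoeffding's (1963) lemma states that $Ee^{\lambda Y}\le\exp(\lambda EY+\lambda^2l^2/8)$ whenever $Y$ lies in an interval of length $l$. The variable $Y=(7X_1^2-1)/6$ has mean $2/9$ and $l=7/6$. So for $\tau\ge-1/6$,
$$1-G_h(\tau)\le e^{1/18}\big(Ee^{-Y/3}\big)^{38}\le\exp\Big(\frac1{18}-38\Big(\frac2{27}-\frac{49}{2592}\Big)\Big)<e^{-2}<\frac17 .$$
Hence $6/7\le G_h\le1$ on $[-1/6,1]$.

*Step 2: a convex fixed point.* Define $\mathcal Th(t)\in[-1/6,1]$ by
$$\int_{\mathcal Th(t)}^1G_h(\tau)\,d\tau=1-t^2 .$$
By Step 1, $\mathcal Th$ is well defined and belongs to $\mathcal H$. The map $\mathcal T$ preserves pointwise order. Its iterates starting from $t^2$ therefore decrease to some $h\in\mathcal H$, and dominated convergence gives $\mathcal Th=h$.

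This $h$ is continuously differentiable, with $h(1)=1$ and
$$h'(t)=\frac{2t}{G_h(h(t))}\le\frac73 .\tag{6}$$
The denominator is at least $6/7$ and is $\frac79$-Lipschitz in $t$. Since $6/7>7/9$, the Lipschitz function $h'$ has a positive derivative almost everywhere. So $h$ is convex.

*Step 3: the technologies.* Let $\bar x=\frac1{39}\sum_jx_j$, and define
$$\pi(x,w)=\bar x-\Big(\frac1{39}\sum_jh(x_j)-\Lambda\Big)_+,\qquad \tilde\pi(x,w)=\pi(\mathbf 1-x,w).$$
Both functions are continuous and concave. Since $h(t)\le t$, we have $0\le\pi\le\bar x$, and therefore $\pi+\tilde\pi\le1$. Also $\pi(\mathbf 1,\mathbf 1)=\tilde\pi(\mathbf 0,\mathbf 1)=1$.

By (6), the average of each input $x_j$ under $\pi$ satisfies
$$m_j'(t)=\frac{1-G_h(h(t))\,h'(t)}{39}=\frac{1-2t}{39}.$$
So $m_j(t)=m_j(1-t)$, and the reflection leaves these averages unchanged. It also leaves the averages of the inputs $w_j$ unchanged.

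A selective rule therefore uses the same distribution of choices under $\pi$ and $\tilde\pi$. Its two expected outputs sum to at most 1. ∎

### A.9 Proof of Corollary 1

Since averages are free, the DM may observe them first. Under a finite prior, finitely many of them carry all their information. Let $\bar M\le1$ be her posterior expectation of the maximum.

A strategy that then opens a cell earns at most $\bar M-c_l\le(1-c_l)\bar M$. The midpoint earns at least $\bar M/2$. For $d=2$, the rule in Theorem 3(1) earns at least $3\bar M/5$. This proves the first claim.

For the second, put equal probability on $\pi$ and $\tilde\pi$ from Theorem 3(2). Selective learning earns at most $1/2$. The cell $(\mathbf 1,\mathbf 1)$ reveals the state, so opening it earns $1-c_l>1/2$. ∎

## References

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Archiv der Mathematik* 69, 515–522.

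Ghosh, S. Multidimensional and selective learning. Working paper. (This is the source paper. The copy I used has no title page, so the author and title are given from memory.)

Hanna, R., S. Mullainathan and J. Schwartzstein (2014). Learning through noticing. *Quarterly Journal of Economics* 129.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Kim, H., S. Mak, A.-K. Schuetz and A. Poon (2025). Efficient optimization of expensive black-box simulators via marginal means, with application to neutrino detector design. arXiv:2508.01834.

Mak, S. and C. F. J. Wu (2019). Analysis-of-marginal-Tail-Means (ATM): a robust method for discrete black-box optimization. *Technometrics* 61. arXiv:1712.03589.

Makai, E., Jr. and H. Martini (1996). The cross-section body, plane sections of convex bodies and approximation of convex bodies, I. *Geometriae Dedicata* 63, 267–296.

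Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schwartzstein, J. (2014). Selective attention and learning. *Journal of the European Economic Association* 12.

Stephen, M. and V. Yaskin (2018). Applications of Grünbaum-type inequalities. arXiv:1809.05775.

Taguchi, G. (1986). *Introduction to Quality Engineering*. Asian Productivity Organization.

Wu, C. F. J., S. S. Mao and F. S. Ma (1990). SEL: a search method based on orthogonal arrays. In *Statistical Design and Analysis of Industrial Experiments*. Marcel Dekker.
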